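# VARIABILITY SENSITIVE MARKOV DECISION PROCESSES WITH ARBITRARY ACTION SPACES

Claude

*Autonomous unpublished manuscript*

We study the expected time-average variability of multichain Markov Decision Processes (MDPs) with finitely many states and arbitrary action spaces. For finite action spaces, Baykal-Gürsoy and Ross proved that ε-optimal stationary policies exist. We show that this can fail for compact action spaces, and we give a condition on the law of motion that is necessary and sufficient for it to hold for all rewards and variability functions. With or without that condition, we determine the optimal value and construct an ε-optimal deterministic Markov policy. The proofs rest on an exact description of the limit sets of the state-action frequencies.

## 1. Introduction.

This paper concerns time-average MDPs with a finite state space and possibly infinite action spaces. Starting from state $x$, the decision maker seeks a policy $\mathbf u$ that maximizes the *expected time-average variability*

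$$\nu^x(\mathbf u)=E^x_{\mathbf u}\Big[\liminf_{n\to\infty}\frac1n\sum_{m=1}^n h\Big(R_m,\frac1n\sum_{l=1}^nR_l\Big)\Big].$$

Here $R_m$ is the $m$th reward and $h$ is continuous.

The criterion is due to Baykal-Gürsoy and Ross [1]. Their main result, Theorem 2 of [1], gives an ε-optimal stationary policy for every MDP with finite state and action spaces. It gives an optimal pure policy when $h(x,y)=x-\lambda(x-y)^2$ with $\lambda>0$. The proof uses the theorem of Ross and Varadarajan [12] that the process eventually stays in one strongly communicating class. The third open problem of [1] asks for an extension to infinite state or action spaces. We settle this problem for $\nu$ in the case of action spaces.

Later work on mean-variance tradeoffs [5], [11] and on nonlinear pathwise criteria [9], [13] keeps the action spaces finite. For the ordinary average reward, Feinberg obtained ε-optimal stationary policies with compact action spaces [7] and ε-optimal deterministic Markov policies with Borel action spaces [8]. Hill [10] proved that ε-optimal Markov strategies exist in finite state gambling problems with shift and permutation invariant payoffs. The mere existence of good Markov policies is therefore to be expected here. These results do not, however, give the value of $\nu$ or say when stationary policies suffice. To our knowledge, our answers to these two questions and the underlying sample path theory are new.

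In §3 we show that the decomposition of [12] breaks down for compact action spaces, since the process can travel between classes forever at a small total risk. We replace it by a summability condition that almost every path satisfies. In §4 we prove the converse: every slowly varying sequence of invariant frequencies that meets the condition can be tracked with probability close to one.

In §5 we give exact formulas for the value over all policies, over policies with convergent frequencies, and over stationary policies. Each of these restrictions can lower the value. Let $d_n(x,y)$ be the least probability of failing to reach $y$ from $x$ in $n$ steps. We prove that stationary policies are ε-optimal for all rewards and all $h$ if and only if

$$\sum_k d_{2^k}(x_k,x_{k+1})=\infty$$

for every sequence whose consecutive terms lie in different strongly communicating classes. For the quadratic $h$ above, ε-optimal pure policies always exist. Theorem 2 of [1] follows as a special case.

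In §6 we remove compactness and continuity from the value formula. Some remaining questions are listed in §7.

## 2. Preliminaries.

The state space $\mathscr S$ is finite. Until §6, each action space $\mathscr A(x)$ is a nonempty compact metric space, and the law of motion $p_{xay}$ and the reward $r(x,a)$ are continuous in $a$. The state and action at epoch $n\ge1$ are $X_n$ and $A_n$, and $R_n=r(X_n,A_n)$. After adding a constant to $h$, we may assume that $h\ge0$ whenever both arguments lie between the least and the greatest reward.

Let $U$ be the class of all measurable, randomized, history dependent policies. A policy is *Markov* if it uses only the current state and epoch. It is *stationary* if it uses only the current state, and *pure* if it is stationary and deterministic. Let $F$ be the class of stationary policies. Put $\nu^x=\sup_{\mathbf u\in U}\nu^x(\mathbf u)$. We call $\mathbf u$ *ε-optimal* if $\nu^x(\mathbf u)\ge\nu^x-\epsilon$ for every $x$, and *optimal* if this holds with $\epsilon=0$.

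Let $\Gamma$ be the compact space of state-action pairs. Fix a dense sequence $\{\varphi_l\}$ in the unit ball of $C(\Gamma)$, and give the finite signed measures on $\Gamma$ the norm

$$\|\mu\|=\sum_{l\ge1}2^{-l}\Big|\int\varphi_l\,d\mu\Big|.$$

The probability measures form a compact set, on which this norm metrizes weak convergence. Define

$$Z_n=\frac1n\sum_{m=1}^n\delta_{(X_m,A_m)},\qquad G(z)=\int h\Big(r,\int r\,dz\Big)dz,\qquad Y=\liminf_{n\to\infty}G(Z_n).$$

The function $G$ is continuous and nonnegative on the probability measures; let $\bar G$ be its maximum. We have $\nu^x(\mathbf u)=E^x_{\mathbf u}[Y]$, and $Y$ is the minimum of $G$ over the limit points of $\{Z_n\}$. Let $U_0$ be the class of policies under which $Z_n$ converges almost surely from every initial state.

For a probability measure $z$ on $\Gamma$, write $z(x)$ for the mass of state $x$ and put $S(z)=\{x:z(x)>0\}$. For $\mathscr B\subseteq\mathscr S$ let

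$$Q=\Big\{z: z(y)=\int p_{xay}\,dz(x,a)\text{ for all }y\Big\},\qquad Q(\mathscr B)=\{z\in Q:S(z)\subseteq\mathscr B\}.$$

These sets are compact and convex. Let $q(\mathscr B)$ be the maximum of $G$ over $Q(\mathscr B)$, with $q(\mathscr B)=0$ if that set is empty.

As in [12], the *strongly communicating classes* $\mathscr C_1,\dots,\mathscr C_I$ are the maximal sets among the recurrent classes of stationary policies. They are disjoint: if two recurrent classes meet, averaging the two policies on the intersection makes their union a recurrent class. Let $F_i$ be the set of stationary policies on $\mathscr C_i$ under which $\mathscr C_i$ is closed and irreducible. For $\mathbf f\in F_i$, let $z_{\mathbf f}$ be the equilibrium state-action measure.

The following facts are standard.

**LEMMA 1.** (i) *Each $z\in Q$ is a convex combination $\sum_i\alpha_iz^i$ with $z^i\in Q(\mathscr C_i)$.*

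(ii) *The set $\{z_{\mathbf f}:\mathbf f\in F_i\}$ is dense in $Q(\mathscr C_i)$.*

(iii) *Suppose the process starts in a recurrent class of a stationary policy $\mathbf f$, with equilibrium measure $z$. Then $Z_n\to z$ almost surely, and $E\|Z_n-z\|\le K_{\mathbf f}n^{-1/2}$ for a constant $K_{\mathbf f}$.*

(iv) *Each extreme point of $Q(\mathscr C_i)$ is the equilibrium measure of a recurrent class of a pure policy.*

(v) *Under any policy, almost surely all limit points of $\{Z_n\}$ lie in $Q$.*

PROOF. Associate with $z\in Q$ a stationary policy that uses, at each $x\in S(z)$, the conditional action distribution of $z$. The state marginal of $z$ is invariant under this policy. Hence $z$ is a mixture of equilibrium measures of recurrent classes, which gives (i).

If $z\in Q(\mathscr C_i)$, $\mathbf f\in F_i$ and $0<\eta<1$, then the policy associated with $(1-\eta)z+\eta z_{\mathbf f}$ belongs to $F_i$. This gives (ii).

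For $|\varphi|\le1$, Poisson's equation expresses $n\int\varphi\,d(Z_n-z)$ as a martingale with bounded increments plus a bounded term. The bounds do not depend on $\varphi$, and (iii) follows.

If $z$ is extreme, then $S(z)$ is a single recurrent class of the associated policy. Suppose the action distribution at some $x\in S(z)$ is not a point mass. Write it as the average of two distinct distributions, each equivalent to it. The two resulting policies still have $S(z)$ as a recurrent class, with distinct equilibrium measures $z'$ and $z''$. Counting state-action pairs between successive visits to $x$ gives

$$\frac{z}{z(x)}=\frac12\frac{z'}{z'(x)}+\frac12\frac{z''}{z''(x)}.$$

This contradicts extremality and proves (iv).

For (v), apply the strong law to the bounded martingale differences $1(X_{m+1}=y)-p_{X_mA_my}$. □

## 3. Notions of communication.

For $n\ge0$ let

$$d_n(x,y)=\min_{\mathbf u\in U}P^x_{\mathbf u}(X_m\ne y\text{ for }m=1,\dots,n+1).$$

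We have $d_n(y,y)=0$, and $d_{n+1}(x,y)=\min_a\sum_wp_{xaw}d_n(w,y)$ for $x\ne y$. The minimizing actions define a Markov policy, the *$n$-step policy for $y$*. With $j$ steps remaining, it attains $d_j(\cdot,y)$ from every state. For all states and actions,

$$d_{n+1}(x,y)\le\sum_wp_{xaw}d_n(w,y),\tag{1}$$

$$d_{m+n}(x,w)\le d_m(x,y)+d_n(y,w).\tag{2}$$

The sequence $d_n$ decreases to a limit $d$, and (1) and (2) pass to the limit. Put

$$D_k(\mathscr B)=\max_{x,y\in\mathscr B}d_{2^k}(x,y).$$

States $x,y$ are in the same *limit class* if $D_k(\{x,y\})\to0$. They are in the same *fast class* if $\sum_kD_k(\{x,y\})<\infty$. By (2), both are equivalence relations.

Hitting times within $\mathscr C_i$ have geometric tails under a policy in $F_i$. Therefore

$$e_k=\max_iD_k(\mathscr C_i)$$

is summable. Thus each $\mathscr C_i$ lies in a fast class, and each fast class lies in a limit class. Either inclusion can be strict.

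**EXAMPLE 1.** Let $\mathscr S=\{0,1,2\}$, with $0$ absorbing. Let $\ell:[0,\frac12]\to[0,1]$ be continuous and nondecreasing, vanishing exactly at $0$. In state $1$ or $2$, action $a\in[0,\frac12]$ leads to the other of these two states with probability $a$ and to $0$ with probability $a\ell(a)$. Otherwise the state is unchanged. The strongly communicating classes are the singletons. For $n\ge4$,

$$\tfrac38\,\ell\big(\tfrac1{4n}\big)\le d_n(1,2)=d_n(2,1)\le\ell(n^{-1/2})+e^{-\sqrt n}.\tag{3}$$

The constant action $n^{-1/2}$ gives the upper bound. For the lower bound, use the $n$-step policy for $2$. Let $a_m$ be the $m$th action if the process has not yet left $1$, and $0$ otherwise. Writing $\delta=d_n(1,2)$, we have $E\sum_{m\le n}a_m=1-\delta$. Since $a\ell(a)\ge(a-b)\ell(b)$ for all $a,b$,

$$\delta\ge E\sum_{m\le n}a_m\ell(a_m)\ge\big(\tfrac34-\delta\big)\ell\big(\tfrac1{4n}\big).$$

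As $\ell\le1$, the lower bound follows.

By (3), $\{1,2\}$ is always a limit class. It is a fast class if and only if

$$\int_0^{1/2}\frac{\ell(a)}a\,da<\infty.\quad\square\tag{4}$$

The next lemma shows that reliable travel between states of a limit class rarely leaves the class. Let $c$ be the least positive value of $d$, with $c=1$ if there is none. Put $K=1+|\mathscr S|/c$.

**LEMMA 2.** *Let $x,y$ belong to a limit class $\mathscr E$. Suppose a policy started at $x$ reaches $y$ within $n$ steps with probability $1-\delta$. Then, with probability at least $1-K\delta$, it does so without first leaving $\mathscr E$.*

PROOF. Fix $w\notin\mathscr E$, and let $\rho$ be the probability of visiting $w$ within $n$ steps and before $y$. It suffices to show that $c\rho\le\delta$.

If $d(w,y)>0$, then after such a visit the process misses $y$ with conditional probability at least $c$. Hence $c\rho\le\delta$.

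Otherwise $b=d(y,w)\ge c$, and $d(x,w)=b$ by (2). By (1), $d(X_m,w)$ is a submartingale. Stop it at the first visit to $\{w,y\}$ or after $n$ steps, whichever comes first. This gives $b\le b(1-\rho)+\delta$, so again $c\rho\le\delta$. □

### 3.1. *Decomposition and sample path theory.*

An *itinerary* is a sequence $\{z_k\}$ in $Q$ such that

$$\|z_{k+1}-z_k\|\to0\qquad\text{and}\qquad\sum_kD_k\big(S(z_k)\cup S(z_{k+1})\big)<\infty.\tag{5}$$

A set $\mathscr B$ with $D_k(\mathscr B)<c$ lies in one limit class. Hence there is a limit class $\mathscr E$ that contains $S(z_k)$ for all large $k$. We say that the itinerary *ends in* $\mathscr E$.

For integers $k,L\ge1$, consider the random set of states

$$\mathscr B_{k,L}=\{X_m:2^{k-L}<m\le2^k\}.$$

The following estimate is the key to the paper. Its proof adapts Doob's crossing argument. Crossing arguments also underlie Sonin's work on nonhomogeneous Markov chains [14].

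**PROPOSITION 1.** *For every policy, every initial state and every $L$,*

$$E\sum_kD_k(\mathscr B_{k,L})\le L|\mathscr S|^2(2+4|\mathscr S|).$$

PROOF. Fix $x\ne y$. Let $\sigma_1$ be the epoch of the first visit to $x$. Let $\tau_j$ be the first visit to $y$ after $\sigma_j$, and $\sigma_{j+1}$ the first visit to $x$ after $\tau_j$. Put

$$M_n=d_n(X_n,y),\qquad b_n=\sum_w[d_n(w,y)-d_{n+2}(w,y)].$$

Then $b_n\ge0$ and $\sum_nb_n\le2|\mathscr S|$. By (1),

$$E[M_{n+1}\mid X_1,A_1,\dots,X_n]\ge d_{n+2}(X_n,y)\ge M_n-b_n.\tag{6}$$

Let $J_n$ be the indicator that $\sigma_j\le n<\tau_j$ for some $j$. It is determined by $X_1,\dots,X_n$. We have $M_{\tau_j}=0$, and at most one of these intervals is unfinished at a given epoch $N$. Therefore

$$\sum_{n<N}J_n(M_{n+1}-M_n)\le1-\sum_{j:\sigma_j<N}d_{\sigma_j}(x,y).$$

By (6), the left side has expectation at least $-2|\mathscr S|$. Letting $N\to\infty$ gives

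$$E\sum_{j:\sigma_j<\infty}d_{\sigma_j}(x,y)\le1+2|\mathscr S|.$$

Set $W_l^{xy}=d_l(x,y)$ if $l$ is one of the $\sigma_j$ or $\tau_j$, and $W_l^{xy}=0$ otherwise. Since $d_{\tau_j}\le d_{\sigma_j}$, we have $E\sum_lW^{xy}_l\le2+4|\mathscr S|$.

If $x,y\in\mathscr B_{k,L}$, then the window $(2^{k-L},2^k]$ contains two consecutive visits to $\{x,y\}$ that are at different states. The later of the two epochs, say $l$, is a $\sigma_j$ or a $\tau_j$. Thus $d_{2^k}(x,y)\le W_l^{xy}$, and so

$$D_k(\mathscr B_{k,L})\le\sum_{x\ne y}\ \sum_{2^{k-L}<l\le2^k}W_l^{xy}.$$

Each $l$ lies in at most $L$ windows. Summing over $k$ completes the proof. □

**PROPOSITION 2.** *Under any policy, the following holds almost surely. The process eventually stays in one limit class $\mathscr E$, and some itinerary ending in $\mathscr E$ has the same limit points as $\{Z_n\}$.*

PROOF. Fix a path for which the conclusion of Lemma 1(v) holds and $\sum_kD_k(\mathscr B_{k,L})<\infty$ for every $L$. Almost every path is of this kind. Choose $k_1<k_2<\cdots$ with

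$$L\sum_{k\ge k_L}D_k(\mathscr B_{k,L+1})\le2^{-L},$$

and put $L(k)=L$ for $k_L\le k<k_{L+1}$. Then $L(k)$ is nondecreasing and tends to infinity, and

$$\sum_{k\ge k_1}L(k)D_k(\mathscr B_{k,L(k)+1})\le1.\tag{7}$$

For each $k\ge k_1$, take the $L(k)$ epochs $2^{k-1}+\lceil i2^{k-1}/L(k)\rceil$, $i=1,\dots,L(k)$. List all these epochs in order as $n_j$, beginning with $j=k_1+1$. Let $k(j)$ be the value of $k$ that produced $n_j$, so that $k(j+1)\le j$.

We have $n_{j+1}/n_j\to1$. Also $\|Z_n-Z_m\|\le2(n-m)/n$ for $m\le n$. Hence $\|Z_{n_{j+1}}-Z_{n_j}\|\to0$, and $\{Z_{n_j}\}$ has the same limit points as $\{Z_n\}$.

Put $\mathscr B_j=\mathscr B_{k(j),L(k(j))}$. The measure $Z_{n_j}$ gives mass at most $2^{1-L(k(j))}$ to states outside $\mathscr B_j$. So along any subsequence on which $\mathscr B_j$ equals a fixed set $\mathscr B$ and $Z_{n_j}$ converges, the limit belongs to $Q(\mathscr B)$. By compactness, we can therefore choose $z_j\in Q(\mathscr B_j)$ for all large $j$ so that $\|z_j-Z_{n_j}\|\to0$. Choose the finitely many remaining $z_j$ arbitrarily in $Q$. The sequence $\{z_j\}$ has the required limit points and satisfies the first condition in (5).

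With $k=k(j+1)$, we have $\mathscr B_j\cup\mathscr B_{j+1}\subseteq\mathscr B_{k,L(k)+1}$ and $j\ge k$. Each $k$ occurs at most $L(k)$ times, so (7) gives

$$\sum_jD_j(\mathscr B_j\cup\mathscr B_{j+1})\le1.$$

This proves the second condition in (5). It also shows that the sets $\mathscr B_j$ eventually lie in one limit class. Hence so do the states $X_m$. □

## 4. Control within a limit class.

We now prove the converse of Proposition 2. Running stationary policies over longer and longer periods is a familiar device for finite MDPs (see, e.g., [4]). Here the process must also move repeatedly between classes, and the risk of these moves must be controlled.

**THEOREM 1.** *Let $\{z_k\}$ be an itinerary ending in $\mathscr E$, and fix $\epsilon>0$ and $N\ge1$. There is a Markov policy with the following property. Suppose it is used from an epoch $m\le N$ onward, after any history with $X_m\in\mathscr E$. Then, with probability at least $1-\epsilon$, the process never leaves $\mathscr E$ and $\{Z_n\}$ has the same limit points as $\{z_k\}$.*

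*If $\mathscr E$ is a strongly communicating class, one Markov policy achieves this with probability one for all $m$.*

PROOF. *Construction.* The numbers $c_k=e_k+D_k(S(z_{k-1})\cup S(z_k))$ are summable. Choose integers $L_k\to\infty$ with $1\le L_k\le k$ and $\sum_kL_kc_k<\infty$.

Write $z_k=\sum_i\alpha_{ki}z_k^i$ as in Lemma 1(i). By Lemma 1(ii) and compactness, for each $s$ there is a finite subset of $F_i$ whose equilibrium measures form a $1/s$-net of $Q(\mathscr C_i)$. Letting $s$ grow slowly enough with $k$, we obtain $\mathbf f_{ki}\in F_i$ such that

$$\eta_k=\max_i\|z_{\mathbf f_{ki}}-z^i_k\|\to0,\qquad K_{\mathbf f_{ki}}\le k\ \text{ for all large }k.\tag{8}$$

Take $k_0\ge2$ so large that $2^{k_0}\ge N$ and that, for $k\ge k_0$, the last inequality holds and $S(z_k)\subseteq\mathscr E$.

Starting at epoch $1$, divide time into *stages* $k=k_0,k_0+1,\dots$. Stage $k$ consists of $L_k$ identical *rounds*. A round has one *leg* for each $i$ with $\alpha_{ki}>0$, and this leg lasts

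$$2^{k+1}+\lceil\alpha_{ki}4^k/L_k\rceil$$

epochs. Fix a target $y_{ki}\in S(z_k)\cap\mathscr C_i$, and note that $\mathscr C_i\subseteq\mathscr E$.

During the leg, use $\mathbf f_{ki}$ in the states of $\mathscr C_i$. In the other states, use the $2^{k+1}$-step policy for $y_{ki}$ during the first $2^{k+1}$ epochs, and fixed actions afterward. This defines a Markov policy.

A leg *succeeds* if the process reaches $\mathscr C_i$ within the first $2^{k+1}$ steps of the leg without leaving $\mathscr E$. The process then stays in $\mathscr C_i$ through the first epoch of the next leg.

*Probability of failure.* Until $\mathscr C_i$ is entered, the policy agrees with the one for reaching $y_{ki}$, so Lemma 2 applies. At epoch $m$ the first leg has at least $2^{k_0}$ of its steps left. It therefore fails with probability at most $KD_{k_0}(\mathscr E)$.

Consider a later leg, in stage $k$, and suppose the preceding leg succeeded. The leg starts in a state $x$ of the strongly communicating class of the preceding target $y'$, and $y'\in S(z_{k-1})\cup S(z_k)$. By (2),

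$$d_{2^{k+1}}(x,y_{ki})\le d_{2^k}(x,y')+d_{2^k}(y',y_{ki})\le c_k.$$

The probability that some leg fails is thus at most

$$K\Big[D_{k_0}(\mathscr E)+I\sum_{k\ge k_0}L_kc_k\Big].$$

This is less than $\epsilon$ for large $k_0$. If $\mathscr E$ is a strongly communicating class, no leg can fail, whatever the value of $m$.

*Frequencies.* Consider a stage $k$ that begins after epoch $m$. For a successful leg, let $s$ be the number of its epochs spent in $\mathscr C_i$. Let $\mu$ be the counting measure of the state-action pairs at those epochs. Call $\|\mu-sz_{\mathbf f_{ki}}\|$ the error of the leg, and give an unsuccessful leg error zero.

Since $s\le4^{k+1}$, Lemma 1(iii), applied at the entrance time to $\mathscr C_i$, and (8) bound the expected error by $k2^{k+1}$. The total error $\Xi_k$ of the stage therefore satisfies $E\,\Xi_k\le Ik^22^{k+1}$. It follows that $\sum_k4^{-k}\Xi_k<\infty$ almost surely.

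Fix a path on which this sum is finite and all legs succeed. The first $j$ rounds of stage $k$ last $j4^k/L_k+O(k2^k)$ epochs. Their counting measure differs in norm from $(j4^k/L_k)z_k$ by at most

$$\Xi_k+4^k\eta_k+O(k2^k)=o(4^k).$$

A single round lasts $o(4^k)$ epochs. Hence the counting measure of the first $s$ epochs of stage $k$ is $sz_k+o(4^k)$, uniformly in $s$.

Stage $k$ lasts at least $4^k$ and at most $(1+o(1))4^k$ epochs. For $n$ in a late stage $k$, we therefore have $n\ge4^{k-1}$ and

$$n\|Z_n-z_k\|\le o(4^k)+2\sum_{l=k_0}^{k}4^l\|z_l-z_k\|.$$

The last sum is $o(4^k)$, because $\|z_{k-j}-z_k\|\le2$ and $\|z_{k-j}-z_k\|\to0$ for each fixed $j$. Thus $\|Z_n-z_k\|\to0$ uniformly over $n$ in stage $k$, and the two sequences have the same limit points. □

## 5. Multichain MDPs.

We attach three terminal rewards to each state $x$:

* $t_F(x)=q(\mathscr C_i)$ if $x\in\mathscr C_i$, and $t_F(x)=0$ if $x$ is in no $\mathscr C_i$;
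* $t_0(x)=q(\mathscr B)$, where $\mathscr B$ is the fast class of $x$;
* $t(x)=\sup\liminf_kG(z_k)$, where the supremum is over itineraries ending in the limit class of $x$ and is $0$ if there are none.

For $\theta:\mathscr S\to[0,\infty)$, let $V[\theta]$ be the least function $v$ satisfying

$$v(x)\ge\theta(x),\qquad v(x)\ge\sum_yp_{xay}v(y)\qquad\text{for all }x,a.\tag{9}$$

It exists because the pointwise infimum of all solutions is a solution. This stopping problem plays the role of the intermediate MDP of [1]. The following lemma is essentially classical (see [6]).

Call the MDP *polyhedral* if, for each $x$, the convex hull of the transition vectors $\{p_{xa\cdot}:a\in\mathscr A(x)\}$ is a polytope. Every MDP with finite action spaces is polyhedral.

**LEMMA 3.** *The function $V=V[\theta]$ is constant on each limit class. Let $\tau$ be the first epoch at which the process is in $H=\{x:V(x)=\theta(x)\}$. For every $\epsilon>0$ there is a pure policy $\mathbf g$ with*

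$$E^x_{\mathbf g}[\theta(X_\tau);\tau<\infty]\ge V(x)-\epsilon\qquad\text{for all }x.$$

*For a polyhedral MDP one may take $\epsilon=0$.*

PROOF. Under any policy, $V(X_n)$ is a nonnegative supermartingale. Hence $V(x)\ge(1-d_n(x,y))V(y)$ for all $n$, which gives the first statement.

For $0<\beta<1$, let $v_\beta$ be the unique solution of the contraction equation

$$v_\beta(x)=\max\Big\{\theta(x),\ \beta\max_a\sum_yp_{xay}v_\beta(y)\Big\}.\tag{10}$$

Iteration from zero shows that $v_\beta$ is nondecreasing in $\beta$ and at most $V$. Its limit as $\beta\uparrow1$ satisfies (9), and so equals $V$.

Take $\beta$ so close to $1$ that $v_\beta\ge V-\epsilon$ everywhere and $v_\beta>\theta$ outside $H$. Let $\mathbf g$ choose maximizing actions in (10). Then

$$v_\beta(x)=E^x_{\mathbf g}[\beta^{\tau-1}v_\beta(X_\tau);\tau<\infty]\le E^x_{\mathbf g}[\theta(X_\tau);\tau<\infty].$$

In the polyhedral case the maximizers can be chosen from a fixed finite set. A single $\mathbf g$ then serves along a sequence $\beta\uparrow1$. □

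We can now determine the value.

**THEOREM 2.** *For every initial state $x$,*

$$\nu^x=V[t](x),\qquad\sup_{\mathbf u\in U_0}\nu^x(\mathbf u)=V[t_0](x),\qquad\sup_{\mathbf f\in F}\nu^x(\mathbf f)=V[t_F](x).$$

*For every $\epsilon>0$ there is an ε-optimal deterministic Markov policy.*

PROOF. *Upper bounds.* Suppose that, almost surely under $\mathbf u$, we have $Y\le\theta(y)$ for some state $y$ that is visited infinitely often. The bounded supermartingale $V[\theta](X_n)$ then converges to a limit that is at least $Y$. Hence $\nu^x(\mathbf u)\le V[\theta](x)$.

By Proposition 2, this applies to every policy with $\theta=t$. By Lemma 1(iii), it applies to stationary policies with $\theta=t_F$.

Now let $\mathbf u\in U_0$, and let $z\in Q$ be the limit of $Z_n$. Each state of $S(z)$ belongs to $\mathscr B_{k,1}$ for all large $k$. By Proposition 1, $S(z)$ almost surely lies in one fast class. Thus $Y=G(z)\le t_0(y)$ for $y\in S(z)$, and the argument applies with $\theta=t_0$.

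*Lower bound for $U$.* Apply Lemma 3 with $\theta=t$. The set $H$ is a union of limit classes. Choose $N$ such that

$$E^x_{\mathbf g}[t(X_\tau);\tau\le N]\ge V[t](x)-2\epsilon\qquad\text{for all }x.$$

For each limit class $\mathscr E\subseteq H$ on which $t>0$, choose an itinerary ending in $\mathscr E$ for which $\liminf_kG(z_k)$ is within $\epsilon$ of the value of $t$ on $\mathscr E$. In the states of $\mathscr E$, use the policy that Theorem 1 gives for this itinerary. In all remaining states use $\mathbf g$. The resulting policy $\mathbf u$ is Markov. Conditioning at $\tau$ and using $Y\ge0$, we get

$$\nu^x(\mathbf u)\ge V[t](x)-(3+\bar G)\epsilon.\tag{11}$$

This proves the first formula.

We remove the randomization by the usual device of sampling in advance. For every epoch and state, draw an action independently from the distribution that $\mathbf u$ prescribes. Each outcome is a deterministic Markov policy $\mathbf u'$. Each draw is used at most once, so the mean of $\nu^x(\mathbf u')$ is $\nu^x(\mathbf u)$. By (11), some outcome satisfies

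$$\sum_x[\nu^x-\nu^x(\mathbf u')]\le|\mathscr S|(3+\bar G)\epsilon.$$

Every term is nonnegative and $\epsilon$ is arbitrary, so the last assertion of the theorem follows.

*Lower bound for $U_0$.* Apply Lemma 3 with $\theta=t_0$, and follow $\mathbf g$ until $\tau$. If $t_0(X_\tau)=0$, continue with $\mathbf g$. Otherwise let $z$ maximize $G$ over $Q(\mathscr B)$, where $\mathscr B$ is the fast class of $X_\tau$. The constant sequence $z$ is an itinerary. Restart the clock and use its policy from Theorem 1, returning permanently to $\mathbf g$ if a leg fails. In every case $Z_n$ converges almost surely. The value of this policy is at least $V[t_0](x)-(1+\bar G)\epsilon$.

*Lower bound for $F$.* Apply Lemma 3 with $\theta=t_F$. Each $\mathscr C_i$ is contained in $H$ or disjoint from it. On each $\mathscr C_i\subseteq H$, use a policy $\mathbf f_i\in F_i$ with $G(z_{\mathbf f_i})\ge q(\mathscr C_i)-\epsilon$, as provided by Lemma 1(ii). Elsewhere use $\mathbf g$. The value of this stationary policy is at least $V[t_F](x)-2\epsilon$ for every $x$. □

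We next decide when stationary policies suffice. A *shuttle* is a sequence $\{x_k\}$ in $\mathscr C_1\cup\dots\cup\mathscr C_I$ whose consecutive terms lie in different classes $\mathscr C_i$ and which satisfies

$$\sum_kd_{2^k}(x_k,x_{k+1})<\infty.$$

Whether a shuttle exists depends only on the law of motion.

**THEOREM 3.** (i) *If there is no shuttle, then for all continuous $r$ and $h$ and all $\epsilon>0$ there is an ε-optimal stationary policy.*

(ii) *Suppose $\{x_k\}$ is a shuttle. Let $h(x,y)=(x-y)^2$, and let $r$ be constant on each $\mathscr C_i$, with the values on different classes at least $1$ apart. Then every stationary policy has value $0$, whereas $\nu^{x_k}\ge1/200$ for all large $k$.*

(iii) *If $G$ is convex on $Q$, then for every $\epsilon>0$ there is an ε-optimal pure policy, whether or not a shuttle exists. This applies to $h(x,y)=x-\lambda(x-y)^2$ with $\lambda>0$.*

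PROOF. (i) Let $\{z_k\}$ be an itinerary ending in $\mathscr E$. Suppose $S(z_k)$ meets at least two of the $\mathscr C_i$ for all large $k$. For these $k$ we can successively choose $x_k\in S(z_k)$ with consecutive terms in different classes. After filling in the initial terms, (5) shows that this is a shuttle, a contradiction.

Hence there is a class $\mathscr C_i\subseteq\mathscr E$ with $z_k\in Q(\mathscr C_i)$ for infinitely many $k$. It follows that $\liminf_kG(z_k)\le q(\mathscr C_i)$. Since $V[t_F]$ is constant on $\mathscr E$, we obtain $t\le V[t_F]$, and so $V[t]\le V[t_F]$. The stationary policy built in the proof of Theorem 2 is therefore $2\epsilon$-optimal.

(ii) Under a stationary policy the reward is eventually constant, so $Y=0$.

Now start at $x_{k_0}$ and use stages $k>k_0$ of length $4^k$. In stage $k$, follow the $2^k$-step policy for $x_k$ until the class of $x_k$ is entered, and then remain in that class. If the preceding stage ended in the class of $x_{k-1}$, then by (2) the attempt fails with probability at most

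$$e_{k-1}+d_{2^{k-1}}(x_{k-1},x_k).$$

These bounds are summable. For all large $k_0$, every attempt therefore succeeds with probability at least $\frac12$.

On that event, let $n$ lie in stage $k+2$, where $k>k_0$. Then $n<4^{k+3}/3$. The process has spent at least $4^k/2$ epochs in the class of $x_k$, and at least as many in the class of $x_{k+1}$. Thus two rewards at least $1$ apart each have frequency at least $3/128$. The empirical variance $G(Z_n)$ is then at least $3/256>1/100$, which gives the claim.

(iii) Let $\mathscr E$ be a limit class. By Lemma 1(i) and convexity, every $z\in Q(\mathscr E)$ satisfies $G(z)\le q(\mathscr C_i)$ for some $\mathscr C_i\subseteq\mathscr E$. As in (i), $V[t]\le V[t_F]$.

A continuous convex function on a compact convex set attains its maximum at an extreme point. By Lemma 1(iv), $q(\mathscr C_i)$ is thus attained by a pure policy on a recurrent class $\mathscr R\subseteq\mathscr C_i$. Measure distance to $\mathscr R$ in the transition graph of a fixed member of $F_i$. At each state of $\mathscr C_i\setminus\mathscr R$, choose an action that keeps the process in $\mathscr C_i$ and decreases this distance with positive probability.

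The resulting pure policy gives $Y=q(\mathscr C_i)$ almost surely from every state of $\mathscr C_i$. Using it in place of $\mathbf f_i$ in the proof of Theorem 2 gives an ε-optimal pure policy.

Finally, for the quadratic $h$ we have, up to a constant,

$$G(z)=\int(r-\lambda r^2)\,dz+\lambda\Big(\int r\,dz\Big)^2,$$

which is convex. □

The following corollary contains both existence statements of Theorem 2 of [1].

**COROLLARY 1.** *In a polyhedral MDP, for every continuous $h$ there are ε-optimal stationary policies and an optimal deterministic Markov policy. If $G$ is convex on $Q$, there is an optimal pure policy.*

PROOF. Let $\mathscr E$ be a limit class with at least two states. For $y\in\mathscr E$, apply Lemma 3 with $\epsilon=0$ to the indicator $1_y$. Since $V[1_y]=1$ on $\mathscr E$, we get a pure policy $\mathbf g_y$ that reaches $y$ almost surely from every state of $\mathscr E$. By Lemma 2 with $n\to\infty$, it does so without leaving $\mathscr E$.

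At each $x\in\mathscr E$, randomize over the actions $\mathbf g_y(x)$, $y\in\mathscr E\setminus\{x\}$. This makes $\mathscr E$ closed and irreducible. Hence every $\mathscr C_i$ is a whole limit class. A shuttle would eventually stay in one limit class, so none exists, and Theorem 3(i) applies.

It also follows that $t=t_F$, and that a constant itinerary attains $t$ on each $\mathscr C_i$. By the last statements of Theorem 1 and Lemma 3, the constructions in Theorem 2 and Theorem 3(iii) can now be carried out with $\epsilon=0$, taking $N=\infty$ in the former. □

**EXAMPLE 1 (continued).** Let $r(x,a)=x$ and $h(x,y)=(x-y)^2$. Every stationary policy has value $0$.

If (4) holds, the measure with mass $\frac12$ at each of the state-action pairs $(1,0)$ and $(2,0)$ is a constant itinerary. Then $t=\frac14$ on $\{1,2\}$ and $t(0)=0$. If (4) fails, there is no shuttle by (3). Theorems 2 and 3 give

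$$\nu^1=\begin{cases}1/4&\text{if }\int_0^{1/2}\ell(a)\,da/a<\infty,\\[2pt]0&\text{otherwise.}\end{cases}$$

So stationary policies fail already for the polynomial law of motion given by $\ell(a)=a$. For $\ell(a)=(\log_2(1/a))^{-\gamma}$ with $\gamma>0$, they fail exactly when $\gamma>1$.

The same model shows that $\epsilon$ cannot be dropped from Theorem 3(iii). For $h(x,y)=x-\lambda(x-y)^2$ we have $\nu^1=2$. No policy attains this value, since any policy that can reach state $2$ is absorbed in $0$ with positive probability. □

The next example shows that nonconstant itineraries are needed.

**EXAMPLE 2.** Let $\mathscr S=\{0,1,2,3\}$, with $0$ absorbing. For $j=2,3$, connect states $1$ and $j$ as in Example 1, using a function $\ell_j$. An action in state $1$ now specifies both $j$ and $a$. Let $r(x,a)=x$ and $h(x,y)=(x-y)^2$.

Put $m_s=2^{s^2}$ for $s\ge0$. For $m_s\le k<m_{s+1}$, set

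$$\ell_j(2^{-k})=\begin{cases}1/m_{s+1}&\text{if }s-j\text{ is even},\\1/m_{s+2}&\text{otherwise.}\end{cases}$$

Interpolate linearly and put $\ell_j(0)=0$. Both functions are continuous and nondecreasing. Moreover,

$$\sum_k\ell_j(2^{-k})=\infty\quad(j=2,3),\qquad\sum_k\min_j\ell_j(2^{-k})\le\sum_s\frac{m_{s+1}}{m_{s+2}}<\infty.$$

The lower bound in (3) applies to $d_n(j,1)$, and every route between $2$ and $3$ passes through $1$. All fast classes are therefore singletons. By Theorem 2, every policy in $U_0$ has value $0$.

On the other hand, let $x_1=2$ and $x_{2k}=1$, and let $x_{2k+1}$ be a $j$ that minimizes $\ell_j(2^{-k})$. By the upper bound in (3), this is a shuttle. Theorem 3(ii) gives $\nu^1\ge1/200$. Hence, for $\epsilon<1/200$, no policy with almost surely convergent frequencies is ε-optimal. □

### 5.1. *Computational considerations.*

In general $t$ is a supremum over sequences. For a broad family of models it reduces to one static program per class.

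**PROPOSITION 3.** *Suppose each set $\{p_{xa\cdot}:a\in\mathscr A(x)\}$ is semialgebraic. Then every limit class $\mathscr E$ is a fast class, and $t=t_0=q(\mathscr E)$ on $\mathscr E$.*

PROOF. We use the method of Bewley and Kohlberg [2]. Fix $x,y\in\mathscr E$ and take $\theta=1_y$ in (10). By Lemma 3 and its proof, $v_\beta(x)\to1$ as $\beta\uparrow1$. By the Tarski–Seidenberg theorem, $v_\beta(x)$ is a semialgebraic function of $\beta$. It therefore has a Puiseux expansion at $\beta=1$ (see [3]), and so $1-v_\beta(x)=O((1-\beta)^\gamma)$ for some $\gamma>0$.

Under the maximizing policy in (10), $v_\beta(x)=E[\beta^T]$, where $T$ is the number of steps needed to reach $y$. Hence

$$(1-\beta^n)\,d_n(x,y)\le1-v_\beta(x).$$

Taking $\beta=1-1/n$ gives $d_n(x,y)=O(n^{-\gamma})$, so $\mathscr E$ is a fast class.

Every element of $Q(\mathscr E)$ is now a constant itinerary. Conversely, every itinerary ending in $\mathscr E$ eventually lies in $Q(\mathscr E)$. Thus $t=q(\mathscr E)$ on $\mathscr E$. □

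For these models the value is obtained in three steps.

1. Find the limit classes from $d(x,y)=1-V[1_y](x)$. This identity follows from (1) and the first inequality in the proof of Lemma 3.
2. For each limit class $\mathscr E$, maximize $G$ over $Q(\mathscr E)$ to obtain $t$.
3. Find the least solution of (9) with $\theta=t$.

This is the procedure of [1], with limit classes in place of strongly communicating classes. Example 1 shows that the replacement is necessary.

## 6. Arbitrary action spaces.

Now let each $\mathscr A(x)$ be any nonempty measurable space. Assume only that $p$ and $r$ are measurable and that $r$ is bounded.

Define the *closed MDP* as follows. Its action space at $x$ is the closure of $\{(p_{xa\cdot},r(x,a)):a\in\mathscr A(x)\}$ in $\mathbb R^{\mathscr S}\times\mathbb R$. The two components of an action are its transition vector and its reward. The closed MDP satisfies the assumptions of §2.

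**THEOREM 4.** *The value of the original MDP is the function $V[t]$ of the closed MDP. For every $\epsilon>0$, the original MDP has an ε-optimal deterministic Markov policy.*

PROOF. Given a policy for the original MDP, put $\bar A_n=(p_{X_nA_n\cdot},R_n)$. The regular conditional distributions of $\bar A_n$ given $X_1,\bar A_1,\dots,X_n$ define a policy for the closed MDP with the same law of states and rewards. By Theorem 2, the original value is at most $V[t]$.

Conversely, take an ε-optimal deterministic Markov policy for the closed MDP. At epoch $n$ and state $x$, replace its action by an original action whose transition vector is within $\epsilon2^{-n}$ in total variation and whose reward is within $1/n$. The two state processes can be coupled so that they agree forever with probability at least $1-\epsilon$.

On that event, the differences between the rewards tend to zero, and so do the differences between their running averages. Since $h$ is uniformly continuous on compact sets, $Y$ is the same for both processes. The new policy therefore has value at least $V[t]-(1+\bar G)\epsilon$. As $\epsilon$ is arbitrary, both statements follow. □

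## 7. Conclusion.

With finitely many states and bounded rewards, the optimal expected time-average variability is $V[t]$ for arbitrary action spaces, and deterministic Markov policies come within $\epsilon$ of it.

For compact action spaces and continuous data, stationary policies suffice for all $r$ and $h$ exactly when there is no shuttle. Pure policies are ε-optimal for the variance penalty. Policies with convergent frequencies suffice in semialgebraic models, but not in general.

The following questions are not settled here.

1. What are the corresponding results for the time-average expected variability $\kappa$ of [1]?
2. Outside the polyhedral case, when is the value attained?
3. Does Proposition 1 have a useful analogue for countable state spaces?

## References

[1] Baykal-Gürsoy, M. and Ross, K. W. (1992). Variability Sensitive Markov Decision Processes. *Math. Oper. Res.* **17** 558–571.

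[2] Bewley, T. and Kohlberg, E. (1976). The Asymptotic Theory of Stochastic Games. *Math. Oper. Res.* **1** 197–208.

[3] Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer, Berlin.

[4] Brázdil, T., Brožek, V., Chatterjee, K., Forejt, V. and Kučera, A. (2014). Markov Decision Processes with Multiple Long-Run Average Objectives. *Log. Methods Comput. Sci.* **10** (1).

[5] Brázdil, T., Chatterjee, K., Forejt, V. and Kučera, A. (2013). Trading Performance for Stability in Markov Decision Processes. *Proc. LICS 2013*; arXiv:1305.4103.

[6] Dubins, L. E. and Savage, L. J. (1965). *How to Gamble If You Must.* McGraw-Hill, New York.

[7] Feinberg, E. A. (1979). The Existence of a Stationary ε-Optimal Policy for a Finite Markov Chain. *Theory Probab. Appl.* **23** 297–313.

[8] Feinberg, E. A. (1980). An ε-Optimal Control of a Finite Markov Chain with an Average Reward Criterion. *Theory Probab. Appl.* **25** 70–81.

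[9] Gimbert, H. (2007). Pure Stationary Optimal Strategies in Markov Decision Processes. *Proc. STACS 2007.*

[10] Hill, T. P. (1979). On the Existence of Good Markov Strategies. *Trans. Amer. Math. Soc.* **247** 157–176.

[11] Huang, Y. and Kallenberg, L. C. M. (1994). On Finding Optimal Policies for Markov Decision Chains: A Unifying Framework for Mean-Variance-Tradeoffs. *Math. Oper. Res.* **19** 434–448.

[12] Ross, K. W. and Varadarajan, R. (1991). Multichain Markov Decision Processes with a Sample-Path Constraint: A Decomposition Approach. *Math. Oper. Res.* **16** 195–207.

[13] Santos, P. P., Sardinha, A. and Melo, F. S. (2024). The Number of Trials Matters in Infinite-Horizon General-Utility Markov Decision Processes. arXiv:2409.15128.

[14] Sonin, I. M. (2008). The Decomposition-Separation Theorem for Finite Nonhomogeneous Markov Chains and Related Problems. In *Markov Processes and Related Topics: A Festschrift for Thomas G. Kurtz.* Institute of Mathematical Statistics.
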